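\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{a4}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cE}{\mathcal E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{Maximal correlation and $\beta$-mixing properties of non-stationary copula-based Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We bound the $\beta$-mixing coefficients of a non-stationary Markov process in terms of two numbers attached to each copula of adjacent variables: its maximal correlation and its total variation distance from independence. The copulas may be asymmetric and may have singular parts. The bound is optimal up to constants when the prescribed correlations are positive and the prescribed distances have a positive lower bound, on which the constants depend. We also prove that a Markov process, stationary or not, is (geometrically) $\beta$-mixing if and only if it is (geometrically) $\alpha$-mixing and one of its $\beta$-mixing coefficients is smaller than $1$. As a particular case, a convolution-based Markov process with positive copula and innovation densities is $\beta$-mixing exactly when its median-centered marginals are tight.
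\end{abstract}

\section{Introduction}
This paper studies which conditions on the copulas of adjacent variables make a non-stationary Markov process $\beta$-mixing, and at what rate. Many limit theorems for estimators are stated under $\beta$-mixing, whereas a copula-based model is specified one step at a time, so a link between the two descriptions is needed.

The copula description of Markov processes is due to Darsow et al. (1992), and most of the mixing theory concerns the stationary case. Beare (2010) obtains geometric $\beta$-mixing for a symmetric copula with square-integrable density and maximal correlation below $1$. Chen et al. (2009) treat the Clayton, Gumbel and Student copulas. Longla and Peligrad (2012) show that an almost everywhere positive density gives $\beta$-mixing. Building on Roberts and Rosenthal (1997) and Kontoyiannis and Meyn (2012), they also point out that an irreducible aperiodic chain with maximal correlation below $1$ is geometrically $\beta$-mixing. By a theorem of Berbee (1979), a stationary, ergodic and aperiodic chain is $\beta$-mixing as soon as one coefficient $\beta_n$ is below $1$, and mixing rates of such chains can be compared by regeneration (see Bradley, 2007, Chapter 21, and Rio, 2017, Chapter 9). These results rely on a single transition kernel and an invariant law.

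Without stationarity, the classical criteria require a uniform condition of Doeblin type (see Bradley, 2005, Theorem 3.3), or drift and minorization conditions (Douc et al., 2004). Saloff-Coste and Z\'u\~niga (2009) use singular values to study finite chains. The closest work to ours is Gobbi and Mulinacci (2017). Their Theorem 2.1 states that the process is $\beta$-mixing if the copulas of $(Y_t,Y_{t+1})$ have symmetric densities, uniformly bounded in $L^2$, and their maximal correlations $\eta_t$ satisfy $\hat\eta=\sup_t\eta_t<1$.

We improve this theorem in three ways. First, we replace all the assumptions on the densities by $\hat b=\sup_t b_t<1$, where $b_t$ is the total variation distance of the $t$-th copula from the independence copula. This only asks that the copulas stay away from being totally singular, and it gives
$$\beta_k\le 3\exp\Big(-\frac{k}{80}\min\big\{1-\hat b,\ (1-\hat\eta)(1-\hat b)^{1/2}\big\}\Big).$$
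This is a special case of Theorem \ref{main}, which applies to arbitrary sequences $(\eta_t)$ and $(b_t)$. When $\eta_t>0$ and $\inf_tb_t>0$, that theorem also gives a lower bound of the same form, and we determine exactly which such sequences force $\beta$-mixing (Corollary \ref{window}). Second, we show that the exponential rate $\hat\eta$ of the square-integrable case persists for uniformly integrable densities (Theorem \ref{ui}). Third, we drop the maximal correlation and give necessary and sufficient conditions for $\beta$-mixing and for geometric $\beta$-mixing (Theorem \ref{iff}). This last result is classical for stationary chains. To our knowledge it is new without stationarity.
\bigskip

Section \ref{markov} contains the general results. Section \ref{conv} applies them to copulas with positive densities and to convolution-based processes, and Section \ref{conclusion} collects some final comments.

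\section{Non-stationary Markov processes and $\beta$-mixing bounds}\label{markov}
Let ${\bf Y}=(Y_t)_{t\in\mathbb Z}$ be a real-valued Markov process. The results of this section hold equally on any standard Borel space. We write $\mu_t$ for the law of $Y_t$, $P_t$ for the transition kernel from time $t$ to time $t+1$, and $P_{s,t}=P_s\cdots P_{t-1}$. For $s<t$, let $c_{s,t}$ be the density, with respect to $\mu_s\otimes\mu_t$, of the absolutely continuous part of the law of $(Y_s,Y_t)$. We take a version such that $c_{s,t}(x,y)\mu_t(dy)\le P_{s,t}(x,dy)$ for every $x$. Put
$$\beta(s,t)=\sup_E\big|\PP((Y_s,Y_t)\in E)-\mu_s\otimes\mu_t(E)\big|=1-\iint\min(c_{s,t},1)\,d\mu_s\,d\mu_t,$$
$$\alpha(s,t)=\sup\big\{|\operatorname{Cov}(f(Y_s),g(Y_t))|:\ 0\le f,g\le1\big\}.$$
By the Markov property these are also the coefficients between $\sigma(Y_r,r\le s)$ and $\sigma(Y_r,r\ge t)$ (Bradley, 2007, Chapter 7). In particular they do not increase when the interval $[s,t]$ is enlarged. The mixing coefficients are
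$$\beta_k=\sup_t\beta(t,t+k),\qquad \alpha_k=\sup_t\alpha(t,t+k),$$
and $2\alpha_k\le\beta_k\le1$. The process is $\beta$-mixing if $\beta_k\to0$, and geometrically $\beta$-mixing if $\beta_k=O(e^{-\lambda k})$ for some $\lambda>0$. The same terms are used for $\alpha$.

Kernels act as operators between the spaces $L^2(\mu_t)$. We write $\|\cdot\|$ for $L^2$ norms and operator norms, and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. The mean of $f$ is $\bar f$, and $\Pi f$ is the constant function $\bar f$. The two \emph{one-step coefficients} are
$$\eta_t=\|P_t-\Pi\|,\qquad b_t=\beta(t,t+1),$$
and their suprema over $t$ are $\hat\eta$ and $\hat b$. The number $\eta_t$ is the maximal correlation of $Y_t$ and $Y_{t+1}$. For continuous marginals, both coefficients equal those of the copula of $(Y_t,Y_{t+1})$, and for arbitrary marginals they are at most those of the copula. We have $\|P_{s,t}-\Pi\|\le\eta_s\cdots\eta_{t-1}$. Moreover, if $Q=P_{s,t}$ and $\|Q-\Pi\|\le\eta$, then
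\begin{equation}\label{corr}
\langle f,Qg\rangle\le \bar f\bar g+\eta\,\|f-\bar f\|\,\|g-\bar g\|\le\eta\,\|f\|\,\|g\|+(1-\eta)\bar f\bar g .
\end{equation}

Our upper bounds use a first-regeneration decomposition, as in the splitting method (Nummelin, 1984). Let $t_0<\dots<t_m$, and suppose that each $Q_i=P_{t_{i-1},t_i}$ is a sum $S_i+K_i$ of two nonnegative kernels. Expanding the product according to the first factor $K_i$, and multiplying on the right by $I-\Pi$, we get
\begin{equation}\label{dec}
Q_1\cdots Q_m-\Pi=S_1\cdots S_m(I-\Pi)+\sum_{i=1}^mS_1\cdots S_{i-1}K_i\,(Q_{i+1}\cdots Q_m-\Pi).
\end{equation}
Put $a_0=1$ and $a_m=\langle1,S_1\cdots S_m1\rangle$. Each term $R$ on the right of (\ref{dec}) defines a signed measure $\mu_{t_0}(dx)R(x,dy)$ of total mass zero. For the first term this is a difference of two positive measures of mass $a_m$, so it contributes at most $a_m$ to $\beta(t_0,t_m)$. If $R$ is Hilbert--Schmidt, the measure has a density of $L^2$ norm $\|R\|_{\HS}$, so it contributes at most $\frac12\|R\|_{\HS}$. Hence, when the $K_i$ are Hilbert--Schmidt,
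\begin{equation}\label{hs}
\beta(t_0,t_m)\le\prod_{i=1}^m\|S_i\|+\frac12\sum_{i=1}^m\Big(\prod_{l<i}\|S_l\|\Big)\|K_i\|_{\HS}\prod_{l>i}\|Q_l-\Pi\| .
\end{equation}

Taking $S_i=0$ gives $\beta_k\le\frac12\hat\eta^{k-1}\sup_t\|c_{t,t+1}\|$ for absolutely continuous copulas with uniformly bounded $L^2$ norms. This recovers the theorem of Gobbi and Mulinacci (2017) without symmetry, and without the common eigenbasis used in their proof. For copulas outside $L^2$, the task is to find a splitting in which $\|S_i\|$ is small while $\|K_i\|_{\HS}$ stays bounded. The idea of estimating a survival probability such as $a_m$ by operator norms is familiar from random walks on expanders (Ajtai et al., 1987).

The quantity that governs the rate is
\begin{equation}\label{energy}
\cE(s,t)=\min_{z_s,\dots,z_t\in[0,1]}\ \sum_{j=s}^{t-1}\Big[(1-\eta_j)z_j+(1-b_j-z_j^2)_++|z_{j+1}-z_j|\Big].
\end{equation}
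In the extremal construction below, $z_j$ is the probability of a region of the state space in which the process loses its memory.

\begin{theorem}\label{main} Let $s<t$.
\begin{enumerate}
\item[(i)] Every Markov process satisfies
$$\beta(s,t)\le3\exp\big(-\cE(s,t)/80\big).$$
\item[(ii)] Let $b_*\in(0,1]$. Let numbers $\eta_j\in(0,1]$ and $b_j\in[b_*,1]$ be given for $s\le j<t$, and define $\cE(s,t)$ by (\ref{energy}). There is a Markov process $(Y_s,\dots,Y_t)$ with uniform marginals, whose one-step coefficients are at most these numbers, such that
$$\beta(s,t)\ge\frac{b_*}{2}\exp\big(-2\cE(s,t)/b_*\big).$$
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Put $\delta_j=1-b_j$ and $\kappa_j=\min(c_{j,j+1},1)$. Then $\kappa_j$ has integral $\delta_j$ and $L^2$ norm at most $\sqrt{\delta_j}$.

\emph{Step 1: blocks.} Starting from $s$, cut $\{s,\dots,t-1\}$ into consecutive blocks, closing a block as soon as the sum of $1-\eta_j$ over it reaches $1$. We obtain blocks $B_1,\dots,B_m$, on each of which the sum lies in $[1,2)$, and a possibly empty remainder on which it is below $1$.

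For a block $B$, the function
$$\Phi(z)=\sum_{j\in B}\delta_j{\bf 1}\{\delta_j\ge z^2\}$$
is nonincreasing and left-continuous. So there is a largest $\zeta\in[0,1]$ with $\Phi(\zeta)\ge\zeta$. It satisfies $\sum_{j\in B}(\delta_j-\zeta^2)_+\le\zeta$. This is trivial if $\zeta=1$, and otherwise it follows by letting $z\downarrow\zeta$ in $\Phi(z)<z$.

Let $\zeta_i$ be the number associated with $B_i$. In (\ref{energy}), choose $z_j=\zeta_i$ for $j\in B_i$, and $z_j=1$ for the remaining indices. The three parts of the sum are at most $2\sum_i\zeta_i+1$, $\sum_i\zeta_i$ and $2\sum_i\zeta_i+1$ respectively. Thus
\begin{equation}\label{blocks}
\cE(s,t)\le5\sum_{i=1}^m\zeta_i+2 .
\end{equation}
If $m=0$, the claimed bound exceeds $1$. We therefore assume $m\ge1$.

\emph{Step 2: splitting one block.} Let $B=\{r,\dots,r'-1\}$ be one of the blocks and let $Q=P_{r,r'}$, so that $\|Q-\Pi\|\le e^{-1}$. We claim that $Q=S+K$ with nonnegative kernels such that
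\begin{equation}\label{split}
\|K\|_{\HS}\le1,\qquad\|S\|\le e^{-\zeta/16}.
\end{equation}
If $\zeta=0$, take $K=0$. Otherwise, for $j\in B$, put $\lambda_j=\zeta/\Phi(\zeta)$ if $\delta_j\ge\zeta^2$, and $\lambda_j=0$ if not. Then $0\le\lambda_j\le1$ and
\begin{equation}\label{lambda}
\sum_{j\in B}\lambda_j\delta_j=\zeta,\qquad\sum_{j\in B}\lambda_j\sqrt{\delta_j}\le1,\qquad\sum_{j\in B}\lambda_j\le\frac1\zeta .
\end{equation}
Define the nonnegative kernels
$$T_j(x,dy)=P_j(x,dy)-\lambda_j\kappa_j(x,y)\mu_{j+1}(dy),\qquad S=T_r\cdots T_{r'-1},$$
$$K=Q-S=\sum_{j\in B}T_r\cdots T_{j-1}(P_j-T_j)P_{j+1,r'}.$$
The operators $T_j$ and $P_j$ are contractions, so $\|K\|_{\HS}\le\sum_j\lambda_j\sqrt{\delta_j}\le1$.

Since $S$ is nonnegative, it is enough to bound $\|Sf\|$ for $f\ge0$ with $\|f\|=1$. Put $f_{r'}=f$ and $f_j=T_jf_{j+1}$ for $j\in B$, and let $\varepsilon=1-\|f_r\|^2$. Both $\|f_j\|$ and $\bar f_j$ are nondecreasing in $j$. By (\ref{corr}) with $\eta=1/2$,
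$$1-\varepsilon=\langle f_r,Sf\rangle\le\langle f_r,Qf\rangle\le\tfrac12+\tfrac12\bar f_r .$$
It follows that
\begin{equation}\label{near}
\|1-f_j\|^2\le2-2\bar f_r\le4\varepsilon,\qquad r\le j\le r'.
\end{equation}
Next, integrate $2f_j(x)f_{j+1}(y)\le f_j(x)^2+f_{j+1}(y)^2$ against $\mu_j(dx)T_j(x,dy)$. The left side gives $2\|f_j\|^2$, and rearranging yields
\begin{equation}\label{loss}
\lambda_j\iint\kappa_j(x,y)\big(f_j(x)^2+f_{j+1}(y)^2\big)\,\mu_j(dx)\mu_{j+1}(dy)\le\|f_{j+1}\|^2-\|f_j\|^2 .
\end{equation}
The right sides add up to $\varepsilon$ over $j\in B$.

For $u,v\ge0$ we have $1\le u+v+(1-u)(1-v)$, and therefore
$$1\le4(u^2+v^2)+2(1-u)^2(1-v)^2 .$$
Take $u=f_j(x)$ and $v=f_{j+1}(y)$, integrate against $\lambda_j\kappa_j\,d\mu_j\,d\mu_{j+1}$, and sum over $j\in B$. By (\ref{lambda}), (\ref{near}), (\ref{loss}) and $\kappa_j\le1$,
$$\zeta\le4\varepsilon+32\varepsilon^2/\zeta .$$
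This forces $\varepsilon\ge\zeta/8$. Hence $\|S\|^2\le1-\zeta/8$, which proves (\ref{split}).

\emph{Step 3: conclusion.} Apply (\ref{hs}) to the $m$ blocks, each split as in (\ref{split}). Since $\zeta_i\le1$,
$$\beta(s,t)\le\exp\Big(-\frac1{16}\sum_i\zeta_i\Big)\Big(1+\frac12\sum_{l\ge0}e^{(l+1)/16}e^{-l}\Big)\le2\exp\Big(-\frac1{16}\sum_i\zeta_i\Big),$$
where we used $e^{-1/16}-e^{-1}>1/2$. By (\ref{blocks}), the last expression is at most $2e^{1/40}e^{-\cE(s,t)/80}$, and $2e^{1/40}<3$.
\end{proof}

\begin{proof}[Proof of (ii)]
The construction contains infinitely many independent two-state chains. This is the device used for $\rho$-mixing chains that are not $\beta$-mixing in Bradley (2007, Example 7.16), following Rosenblatt (1971).

Let $(z_j)$ attain the minimum in (\ref{energy}). Replacing every $z_j$ by $\min(z_j,\sqrt{1-b_*})$ increases no term, so we may assume that $p_j=1-z_j\ge b_*/2$. The state is $Y_j=(I_j,W_j)$, where $I_j\in\{0,1\}$ equals $1$ with probability $p_j$, and $W_j\in\{-1,1\}^{\mathbb N}$ is a sequence of independent fair signs, independent of $I_j$. This law $\mu_j$ has no atoms, so it is isomorphic to the uniform law on $[0,1]$. Such isomorphisms change none of the coefficients.

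Define a law $\Lambda_j$ with marginals $\mu_j$ and $\mu_{j+1}$ as follows. The law of $(I_j,I_{j+1})$ is the mixture of the comonotone coupling, with weight $\eta_j$, and the independent coupling. The sequence $W_j$ is independent of this pair. If $I_j=I_{j+1}=1$, then $W_{j+1}$ is obtained from $W_j$ by flipping each sign independently with probability $(1-\eta_j)/2$. Otherwise $W_{j+1}$ is drawn afresh. We take the Markov process in which $(Y_j,Y_{j+1})$ has law
$$w_j\Lambda_j+(1-w_j)\,\mu_j\otimes\mu_{j+1},\qquad w_j=\min\Big\{1,\frac{b_j}{1-z_jz_{j+1}}\Big\}.$$

We first check the one-step coefficients. The law $\Lambda_j$ dominates the product law on $\{I_j=I_{j+1}=0\}$, a set of product measure $z_jz_{j+1}$. So $\beta(j,j+1)\le w_j(1-z_jz_{j+1})\le b_j$.

For a finite set $A\subset\mathbb N$, let $\chi_A(W)$ be the product of the signs indexed by $A$. The subspaces $\{g(I)\chi_A(W)\}$ form an orthogonal decomposition of $L^2$, and the transition operator of $\Lambda_j$ respects it. For $A=\emptyset$, its norm on centered functions is at most $\eta_j$. For $A\ne\emptyset$, it maps $g\chi_A$ to
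$$\eta_j^{|A|}\,\mathbb E\big[g(I_{j+1})I_jI_{j+1}\mid I_j\big]\,\chi_A,$$
so its norm is again at most $\eta_j$. Hence the maximal correlation of $Y_j$ and $Y_{j+1}$ is at most $\eta_j$.

Now consider the event that $I_s=\dots=I_t=1$ and every step uses the component $\Lambda_j$. Its probability is
$$p_s\prod_{j=s}^{t-1}w_jq_j,\qquad q_j=\eta_j\min\{1,p_{j+1}/p_j\}+(1-\eta_j)p_{j+1}.$$
On this event, $N^{-1}\sum_{l\le N}W_s(l)W_t(l)$ converges almost surely to $\prod_j\eta_j>0$. Under $\mu_s\otimes\mu_t$ it converges to $0$. Therefore $\beta(s,t)\ge p_s\prod_jw_jq_j$. Using $\log u\le u-1$ and the concavity of the logarithm, we find
$$\log\frac1{w_j}\le\frac{(1-b_j-z_jz_{j+1})_+}{b_j}\le\frac{(1-b_j-z_j^2)_++(z_j-z_{j+1})_+}{b_*},$$
$$\log\frac1{q_j}\le\frac{\eta_j(z_{j+1}-z_j)_++(1-\eta_j)z_{j+1}}{p_{j+1}}\le\frac{2}{b_*}\big[(z_{j+1}-z_j)_++(1-\eta_j)z_j\big].$$
These bounds add up over $j$ to at most $2\cE(s,t)/b_*$. Since $p_s\ge b_*/2$, the proof is complete.
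\end{proof}

The function $z\mapsto(1-\eta)z+(1-b-z^2)_+$ is concave up to $\sqrt{1-b}$ and nondecreasing afterwards. Minimizing each term of (\ref{energy}) separately thus gives
\begin{equation}\label{gamma}
\cE(s,t)\ge\sum_{j=s}^{t-1}\min\big\{1-b_j,\ (1-\eta_j)\sqrt{1-b_j}\big\},
\end{equation}
with equality when the coefficients do not depend on $j$.

Both coefficients are allowed to tend to $1$. Suppose for instance that $1-\eta_j=j^{-p}$ and $1-b_j=j^{-q}$ for $j\ge2$, with $p,q>0$. If $\max\{q,p+q/2\}\le1$, then (\ref{gamma}) shows that $\beta(2,t)\to0$ as $t\to\infty$. Otherwise one of the choices $z_j=0$ and $z_j=j^{-q/2}$ shows that $\cE(2,t)$ is bounded, so the lower bound in (ii) stays away from $0$.

For $\beta$-mixing, which is uniform in time, the criterion is simple.

\begin{corollary}\label{window}
\begin{enumerate}
\item[(i)] Every Markov process satisfies
$$\beta_k\le 3\exp\Big(-\frac{k}{80}\min\big\{1-\hat b,\ (1-\hat\eta)(1-\hat b)^{1/2}\big\}\Big).$$
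\item[(ii)] A Markov process is geometrically $\beta$-mixing under the following condition.
\begin{quote}
{\rm(W)} There are $n\ge1$ and $\varepsilon>0$ such that any $n$ consecutive integers include an $i$ with $\eta_i\le1-\varepsilon$ and a $j$ with $b_j\le1-\varepsilon$.
\end{quote}
\item[(iii)] Suppose that sequences $\eta_t\in(0,1]$ and $b_t\in[b_*,1]$, with $b_*>0$, do not satisfy {\rm(W)}. Then some Markov process whose one-step coefficients are at most these numbers is not $\beta$-mixing.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem \ref{main}(i) and (\ref{gamma}).

Under (W), any $n$ consecutive terms of the sum in (\ref{energy}) add up to at least
$$\varepsilon z_i+|z_i-z_j|+(\varepsilon-z_j^2)_+\ge\varepsilon z_j+(\varepsilon-z_j^2)_+\ge\varepsilon^{3/2}.$$
So $\cE(t,t+k)\ge\lfloor k/n\rfloor\varepsilon^{3/2}$ for all $t$, which proves (ii).

If (W) fails, then for every $n$ there are $n$ consecutive integers on which either $1-\eta_j<1/n$ throughout or $1-b_j<1/n$ throughout. Taking $z\equiv1$ or $z\equiv0$ shows that $\cE\le1$ on this interval and on all its subintervals. We can therefore choose, one after another, pairwise disjoint intervals $[s_l,t_l]$ with $t_l-s_l\to\infty$ and $\cE(s_l,t_l)\le1$. On these intervals run independent processes given by Theorem \ref{main}(ii), and let all the other variables be independent. The resulting process has $\beta_k\ge\frac{b_*}2e^{-2/b_*}$ for every $k$.
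\end{proof}

We now turn to absolutely continuous copulas. For $M\ge1$, let
$$\sigma(M)=\sup_t\Big(1-\iint\min(c_{t,t+1},M)\,d\mu_t\,d\mu_{t+1}\Big).$$
We have $\sigma(M)\to0$ as $M\to\infty$ whenever the copulas are absolutely continuous with uniformly integrable densities. This holds if the densities are bounded in $L^p$ for some $p>1$, or if they take only finitely many different forms. Since $1-\hat b\ge(1-\sigma(M))/M$, such copulas have $\hat b<1$. In this case the exponential rate can be improved.

\begin{theorem}\label{ui}
If $\sigma(M)\to0$ as $M\to\infty$, then $\limsup_{k\to\infty}\beta_k^{1/k}\le\hat\eta$.
\end{theorem}

\begin{proof}
Fix $M$ and put $\sigma=\sigma(M)$. Split $P_t=S+K$, where $K$ has density $\min(c_{t,t+1},M)$. Then $\|K\|_{\HS}\le\sqrt M$. The functions $S1$ and $S^*1$ take values in $[0,1]$ and have mean at most $\sigma$, so their norms are at most $\sqrt\sigma$. For $f,g\ge0$ of norm $1$, (\ref{corr}) gives
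$$\langle g,SS^*Sf\rangle=\langle Sf,SS^*g\rangle\le\langle Sf,P_tS^*g\rangle\le\hat\eta\|S\|^2+\langle f,S^*1\rangle\langle g,S1\rangle\le\hat\eta\|S\|^2+\sigma .$$
Since $\|SS^*S\|=\|S\|^3$, we get $\|S\|^2(\|S\|-\hat\eta)\le\sigma$. Hence $\|S\|\le\theta$, where $\theta=\hat\eta+\sigma^{1/3}$. By (\ref{hs}),
$$\beta_k\le\theta^k+\tfrac12k\sqrt M\,\theta^{k-1}.$$
Take $k$-th roots, let $k\to\infty$, and then let $M\to\infty$.
\end{proof}

The value $\hat\eta$ cannot be lowered, since a stationary chain with two equally likely states has $\beta_k=\hat\eta^k/2$.

The last result of this section makes no assumption on the maximal correlation.

\begin{theorem}\label{iff} Let ${\bf Y}$ be a Markov process, not necessarily stationary.
\begin{enumerate}
\item[(i)] ${\bf Y}$ is $\beta$-mixing if and only if it is $\alpha$-mixing and $\beta_n<1$ for some $n$.
\item[(ii)] ${\bf Y}$ is geometrically $\beta$-mixing if and only if it is geometrically $\alpha$-mixing and $\beta_n<1$ for some $n$.
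\end{enumerate}
In particular, if $\hat\eta<1$, then either $\beta_k=1$ for all $k$ or ${\bf Y}$ is geometrically $\beta$-mixing.
\end{theorem}

\begin{proof}
Necessity follows from $2\alpha_k\le\beta_k$. The last assertion follows from (ii), because $\alpha_k\le\hat\eta^k$. For sufficiency we use the following form of the definition of $\alpha$: if the measure $\nu$ has a $[0,1]$-valued density with respect to $\mu_r$, and $0\le g\le1$, then
\begin{equation}\label{alpha}
|\nu(P_{r,t}-\Pi)g|\le\alpha_{t-r}.
\end{equation}

(i) Fix $s$ and put $t_i=s+in$. In (\ref{dec}), let $K_i$ have density $\min(c_{t_{i-1},t_i},1)$. Then $S_i1$ takes values in $[0,1]$ and has mean at most $\beta_n$. The measure $\mu_sS_1\cdots S_m$ has mass $a_m$ and is dominated by $\mu_{t_m}$. Bounding $l$ intermediate factors $S_i$ by $Q_i$ and using (\ref{alpha}), we obtain
$$a_{m+l+1}\le\mu_sS_1\cdots S_m\,Q_{m+1}\cdots Q_{m+l}\,S_{m+l+1}1\le\beta_na_m+\alpha_{ln}.$$
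Let $A_m$ be the supremum of $a_m$ over $s$. This sequence decreases to a limit $A$, and $A\le\beta_nA+\alpha_{ln}$ for every $l$. Thus $A=0$.

Now multiply (\ref{dec}) on the right by $P_{t_m,t_m+l}$. The first term contributes at most $a_m$ to $\beta(s,t_m+l)$. For every $x$, the measure $S_1\cdots S_{i-1}K_i(x,\cdot)$ has a $[0,1]$-valued density with respect to $\mu_{t_i}$. By (\ref{alpha}), each of the other $m$ terms therefore contributes at most $\alpha_l$. Hence
$$\beta_{mn+l}\le A_m+m\alpha_l .$$
Letting $l\to\infty$ and then $m\to\infty$ proves (i).

(ii) By (i) and the geometric decay of $\alpha_k$, we may choose a new $n$ such that $\beta_n\le1/40$ and $\alpha_{2nl}\le4^{-l}/20$ for all $l\ge1$. Fix $s$ and put $t_i=s+2ni$.

We first find a minorant of $Q_i$ of rank one, by a quantitative form of the classical construction of small sets (see Nummelin, 1984, Chapter 2). Let $r=t_i-n$, $\kappa=\min(c_{t_{i-1},r},1)$ and $\kappa'=\min(c_{r,t_i},1)$. The functions
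$$d(x)=1-\int\kappa(x,w)\mu_r(dw),\qquad d'(y)=1-\int\kappa'(w,y)\mu_r(dw)$$
have means at most $1/40$. Since $\kappa\kappa'\ge\kappa+\kappa'-1$,
$$\int\kappa(x,w)\kappa'(w,y)\mu_r(dw)\ge(1-d(x)-d'(y))_+\ge u_i(x)v_i(y),$$
where $u_i=(1-2d)_+$ and $v_i=(1-2d')_+$. The second inequality holds because $4dd'\le d+d'$ when $d,d'\le1/2$. So we may take $K_i(x,dy)=u_i(x)v_i(y)\mu_{t_i}(dy)$ in (\ref{dec}).

Since $\bar u_i,\bar v_i\ge19/20$, the mean of $S_i1$ is at most $1/10$. Let $\nu_i$ be the probability measure $v_i\mu_{t_i}/\bar v_i$. For $0\le g\le1$ and $l\ge0$ we have
\begin{equation}\label{nu}
|\nu_i(Q_{i+1}\cdots Q_{i+l}-\Pi)g|\le4^{-l}/10 .
\end{equation}
For $l\ge1$ this follows from (\ref{alpha}). For $l=0$ it holds because $\nu_i$ and $\mu_{t_i}$ both dominate $v_i\mu_{t_i}$. Also, $S_1\cdots S_{i-1}K_i(x,\cdot)$ is a multiple of $\nu_i$, and the multiplier has $\mu_s$-mean at most $a_{i-1}$.

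Write (\ref{dec}) with $m-1$ in place of $m$, apply it to $g=S_m1$, and integrate against $\mu_s$. The left side vanishes, and the first term on the right equals $a_m-a_{m-1}\bar g$. By (\ref{nu}),
$$a_m\le\frac1{10}a_{m-1}+\frac1{10}\sum_{i=1}^{m-1}a_{i-1}4^{-(m-1-i)}.$$
If $a_j\le2^{-j}$ for all $j<m$, the right side is at most $2^{-m}(2+8)/10$. So $a_m\le2^{-m}$ for all $m$, by induction. A further use of (\ref{dec}) and (\ref{nu}) gives
$$\beta(s,s+2nm)\le a_m+\frac1{10}\sum_{i=1}^ma_{i-1}4^{-(m-i)}\le2^{1-m}.$$
This bound does not depend on $s$, which proves (ii).
\end{proof}

\section{Positive densities and convolution-based Markov processes}\label{conv}
In many models the maximal correlation is hard to compute. Theorem \ref{iff} allows us to work without it.

\subsection{Copulas with positive densities}
For $\delta\in(0,1)$, put
$$\omega(\delta)=\sup_t\ \mu_t\otimes\mu_{t+1}\{c_{t,t+1}<\delta\}.$$
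The next statement extends Proposition 2 of Longla and Peligrad (2012) to non-stationary processes. Its proof uses a weak Poincar\'e inequality in the sense of R\"ockner and Wang (2001).

\begin{proposition}\label{positive}
If $\omega(\delta)\to0$ as $\delta\to0$, then ${\bf Y}$ is $\beta$-mixing.
\end{proposition}

\begin{proof}
We have $1-\beta_1\ge\delta(1-\omega(\delta))$, which is positive for small $\delta$. For $0\le g\le1$,
$$\begin{aligned}\Var g-\Var P_tg&=\mathbb E\big(g(Y_{t+1})-P_tg(Y_t)\big)^2\\
&\ge\delta\iint_{\{c_{t,t+1}\ge\delta\}}\big(g(y)-P_tg(x)\big)^2\mu_t(dx)\mu_{t+1}(dy)\ge\delta\big(\Var g-\omega(\delta)\big).\end{aligned}$$
Iterating gives $\Var P_{t,t+k}g\le(1-\delta)^k+\omega(\delta)$. By the Cauchy--Schwarz inequality, the same bound holds for $\alpha_k^2$. Hence $\alpha_k\to0$, and the result follows from Theorem \ref{iff}(i).
\end{proof}

For example, take continuous marginals and Clayton, Gumbel or Student copulas whose parameters vary arbitrarily with $t$ in a compact set of values with positive density. On each square $[\varepsilon,1-\varepsilon]^2$ the densities then have a common positive lower bound, so the proposition applies.

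\subsection{$\beta$-mixing of convolution-based processes}
Following Cherubini et al. (2011), consider the Markov process with $Y_t=0$ for $t\le0$ and
\begin{equation}\label{model}
Y_{t+1}=Y_t+\xi_{t+1},\qquad t\ge0.
\end{equation}
The innovations have a common distribution function $H$, and for $t\ge1$ the pair $(Y_t,\xi_{t+1})$ has a fixed copula $C$. Gobbi and Mulinacci (2017) obtain $\beta$-mixing when $H$ is centered gaussian and $C$ is gaussian with negative correlation. The following criterion does not require gaussianity.

\begin{corollary}\label{tight}
Suppose that $C$ and $H$ are absolutely continuous, with densities $c$ and $h$ that are positive almost everywhere on $(0,1)^2$ and on $\mathbb R$ respectively. Let $m_t$ be the median of $Y_t$. The process (\ref{model}) is $\beta$-mixing if and only if the family $(Y_t-m_t)_{t\ge1}$ is tight. If this family is not tight, the process is not even $\alpha$-mixing.
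\end{corollary}

\begin{proof}
Assume tightness. We verify the hypothesis of Proposition \ref{positive}, for which only $t\ge1$ matters. The function $\psi(u,z)=c(u,H(z))h(z)$ is an almost everywhere positive probability density on $(0,1)\times\mathbb R$. Let $F_t$ be the distribution function of $Y_t$. By induction, $\mu_t$ is equivalent to Lebesgue measure, and $(Y_t,Y_{t+1})$ has density $\psi(F_t(x),y-x)$ with respect to $L_t(dx,dy)=\mu_t(dx)\,dy$. The map $(x,y)\mapsto(F_t(x),y-x)$ sends $L_t$ to Lebesgue measure, which we denote by $|\cdot|$. In particular, for every Borel set $B$ and every $M>0$,
$$\mu_{t+1}(B)\le M|B|+\iint(\psi-M)_+ .$$

Let $E=\{c_{t,t+1}<\delta\}$, so that $\PP((Y_t,Y_{t+1})\in E)\le\delta$. For $R,\varepsilon>0$, let $D=\{(u,z):|z|\le R,\ \psi(u,z)<\varepsilon\}$. Then
$$L_t\big(E\cap\{|y-x|\le R\}\big)\le\delta/\varepsilon+|D| .$$
If $Y_t'$ is a copy of $Y_t$ independent of ${\bf Y}$, the last two displays give
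$$\mu_t\otimes\mu_{t+1}(E)\le\PP(|Y_{t+1}-Y_t'|>R)+\iint(\psi-M)_++M\big(\delta/\varepsilon+|D|\big).$$
The variables $Y_{t+1}-Y_t'=\xi_{t+1}+(Y_t-m_t)-(Y_t'-m_t)$ form a tight family. Take the supremum over $t$. Letting first $\delta\to0$, then $\varepsilon\to0$, and finally $M,R\to\infty$ shows that $\omega(\delta)\to0$.

Conversely, suppose that tightness fails. Then there is $\varepsilon>0$ such that, for every $R$, some $t\ge1$ has $\PP(Y_t-m_t>2R)\ge\varepsilon$ or $\PP(Y_t-m_t<-2R)\ge\varepsilon$. We treat the first case, the second being symmetric. Fix $k$ and put $r=k\,\PP(|\xi_1|>R/k)$, so that $\PP(|Y_{t+k}-Y_t|>R)\le r$. The events $A=\{Y_t\le m_t\}$ and $B=\{Y_{t+k}>m_t+R\}$ satisfy
$$\PP(A)=\tfrac12,\qquad\PP(B)\ge\varepsilon-r,\qquad\PP(A\cap B)\le r.$$
Hence $\alpha_k\ge(\varepsilon-3r)/2$. Letting $R\to\infty$ gives $\alpha_k\ge\varepsilon/2$ for every $k$.
\end{proof}

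In the centered gaussian model with copula parameter $\rho\in(-1,1)$ and innovation variance $\sigma_\xi^2$, the standard deviations $V_t$ of $Y_t$ satisfy $V_{t+1}^2=V_t^2+2\rho\sigma_\xi V_t+\sigma_\xi^2$. If $\rho\ge0$, then $V_t^2\ge t\sigma_\xi^2$. If $\rho<0$, the sequence is bounded, because $V_{t+1}\le V_t+\sigma_\xi$ always and $V_{t+1}\le V_t$ whenever $V_t\ge\sigma_\xi/(2|\rho|)$. By Corollary \ref{tight}, this process is $\beta$-mixing if and only if $\rho<0$.

\section{Concluding remarks}\label{conclusion}
The theorem of Gobbi and Mulinacci (2017) remains true when symmetry, absolute continuity and square integrability are replaced by the single requirement $\sup_tb_t<1$. More generally, for prescribed bounds $\eta_t>0$ and $b_t\ge b_*>0$, the logarithm of the worst possible value of $\beta(s,t)$ is determined by (\ref{energy}), up to additive and multiplicative constants depending only on $b_*$. For such bounds, condition (W) is exactly what guarantees $\beta$-mixing. We have not tried to optimize the constants. For an individual Markov process, $\beta$-mixing differs from $\alpha$-mixing only by the requirement that some $\beta_n$ be smaller than $1$, and the same holds for the geometric versions of the two properties.

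\end{document}
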